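# A Utility-Delay Tradeoff Without Randomness: Worst-Case Queue Lengths in Static Networks with Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpressure algorithms attain an $O(1/V)$ utility optimality gap with $O(V)$ queue lengths. Yu and Neely showed that this tradeoff disappears in static networks without interference, which may suggest that it is caused only by random arrivals and channels. This paper shows that interference alone produces it. Utility is earned slot by slot, gap and backlog are measured per link, and the worst case is taken over networks of all sizes. For Lipschitz concave utilities, the backlog needed for gap $\epsilon$ is $O(1)$ if each link conflicts with at most one other link, $\Theta(\log(1/\epsilon))$ if it conflicts with at most two, and $\Theta(1/\epsilon)$ if it conflicts with at most three. On subsets of the hexagonal cellular grid it is $1/\epsilon$ up to a factor $\log^{7/2}(1/\epsilon)$. For single-hop weighted proportional fairness, the last two orders both become $\Theta(1/\sqrt\epsilon)$. Every fixed network with $L$ links admits zero gap with finite queues, but some require $\Omega(\sqrt L)$ backlog per link for this. The lower bounds hold for centralized policies with unlimited computation and use no complexity assumption.

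## I. Introduction

Joint rate control, routing and scheduling aims to maximize the utility of admitted data while keeping queues short. The backpressure algorithm [1] was designed for networks in which interfering links cannot be active together. Its drift-plus-penalty extension [2] has an $[O(1/V),O(V)]$ utility-delay tradeoff. Some tradeoff is known to be unavoidable in random environments: examples are the square root law of [3] and the logarithmic law of [4]. Both rely on random fluctuations that a queue must absorb.

Yu and Neely [5] considered networks with fixed capacities and no interference. Their algorithm has an $O(1/t)$ utility gap after $t$ slots while all queues stay bounded. This leaves a basic question. In the interference-limited networks for which backpressure was invented, does any tradeoff remain once randomness is removed?

This paper shows that the full $[O(1/V),O(V)]$ tradeoff remains. Let $B^*(\epsilon)$ be the average backlog per link needed for a utility gap of $\epsilon$ per link, in the worst network of a given family. The results are as follows.

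| Conflict graphs | Lipschitz utilities, multi-hop | Weighted proportional fairness, single-hop |
|---|---|---|
| Degree at most 1 | $O(1)$ | $O(1)$ |
| Degree at most 2; bipartite; subsets of the square grid | $\Theta(\log\frac1\epsilon)$ | $\Theta(\log\frac1\epsilon)$ |
| Subsets of the hexagonal cellular grid | $\Omega\big(\frac{1}{\epsilon\log^{7/2}(1/\epsilon)}\big)$, $O(\frac1\epsilon)$ | $\Theta(\frac1{\sqrt\epsilon})$ |
| Degree at most $\Delta$, for fixed $\Delta\ge3$ | $\Theta(\frac1\epsilon)$ | $\Theta(\frac1{\sqrt\epsilon})$ |

In particular, constant-rate traffic at load $\rho$ on constant channels can require mean backlog $\Omega(1/(1-\rho))$ per link under every scheduler. The hard networks are specially constructed and grow as $\epsilon\to0$. Growth is necessary, since each fixed network admits zero gap with finite queues. The linear law appears with $\Theta(1/\epsilon^2)$ links, and this size is optimal up to a logarithmic factor.

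Earlier delay lower bounds under interference restrict the scheduler. Work [6] treats polynomial time policies under complexity assumptions, and [7] treats random-access policies. On the positive side, [8] obtains size-independent delay in geometric networks below capacity. Work [9] studies constant-rate traffic and shows that a badly ordered stabilizing schedule can have large delay. The lower bounds here differ in two aspects:

1. They apply to every policy, including one computed offline with full knowledge of the network.
2. The fluctuations come from the schedules. In the hard networks, the efficient schedules behave like nearly orthogonal codewords, so the service errors of $T$ slots add up to order $\sqrt T$ however the schedules are chosen.

Note that the $\sqrt T$ effect is familiar from Hadamard lower bounds in discrepancy theory [10]. The difficulty is to enforce it by local conflicts against a policy that may waste an $\epsilon$ fraction of the capacity in every slot. The proofs borrow a random matrix argument in the style of [11], assignment testers [12], expander replacement [13], the domain wall argument of Imry and Ma [14], and planar gadgets of the kind used in [15], [16]. The logarithmic lower bound adapts Halász's proof [17] of Schmidt's theorem [18]. The upper bounds use standard tools, mainly Maurey's sampling method [19] and the van der Corput sequence.

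## II. System Model and Problem Formulation

The model is that of [5] with interference added. Time is slotted. There are $L$ directed links with fixed capacities $C_l\in[0,1]$. The links entering and leaving node $n$ are $\mathcal I(n)$ and $\mathcal O(n)$. Session $f$ has a source $\mathrm{Src}(f)$, a different destination $\mathrm{Dst}(f)$, a set of links it may use, and a utility function $U_f$.

A *conflict graph* $H$ has the links as its vertices. A *schedule* is the indicator vector $\boldsymbol\sigma\in\{0,1\}^L$ of an independent set of $H$. Let $\Gamma$ be the convex hull of the schedules, and let $\Delta$ be the maximum degree of $H$. A network is *hexagonal* if $H$ is an induced subgraph of the triangular lattice. This describes a set of hexagonal cells, each with one link, in which adjacent cells interfere.

In slot $t$, a policy chooses a schedule $\boldsymbol\sigma[t]$, admissions $x_f[t]\ge0$, and rates $\mu_l^{(f)}[t]\ge0$ on allowed links with $\sum_f\mu_l^{(f)}[t]\le C_l\sigma_l[t]$. The physical queues $Z_n^{(f)}[t]$ start empty. A queue cannot send more than it holds at the start of the slot, and admitted data leave only at their destination. If queues send as much as their rates allow, then

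$$Z_n^{(f)}[t+1]\le\max\Big\{Z_n^{(f)}[t]-\sum_{l\in\mathcal O(n)}\mu_l^{(f)}[t],0\Big\}+x_f[t]\mathbf 1_{\{n=\mathrm{Src}(f)\}}+\sum_{l\in\mathcal I(n)}\mu_l^{(f)}[t].\tag{1}$$

The optimal utility $U^*$ is the value of the following problem, with nonnegative variables and flows on allowed links only:

$$\begin{aligned}\max\quad&\sum_fU_f(x_f)\\ \text{s.t.}\quad&x_f\mathbf 1_{\{n=\mathrm{Src}(f)\}}+\sum_{l\in\mathcal I(n)}\mu_l^{(f)}\le\sum_{l\in\mathcal O(n)}\mu_l^{(f)},\quad\forall f,\ \forall n\ne\mathrm{Dst}(f),\\&\sum_f\mu_l^{(f)}\le C_lc_l,\quad\forall l,\qquad\mathbf c\in\Gamma.\end{aligned}\tag{2}$$

Let $\mathbf c^*$ be the vector $\mathbf c$ in an optimal solution. A network is *single-hop* if each link has unit capacity and carries one session, which uses no other link.

**Assumption 1.** The utilities belong to one of two classes.

- *Lipschitz:* each $U_f$ is concave, nondecreasing and 1-Lipschitz on $[0,\infty)$.
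- *Proportionally fair:* the network is single-hop and $U_l(x)=w_l\log x$ with $w_l\in[0,1]$. A zero weight means $U_l\equiv0$.

Write $\langle a\rangle=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\,a[\tau]$, where the expectation covers any randomization by the policy. The *gap* and *backlog* of a policy are

$$\frac1L\Big\langle U^*-\sum_fU_f(x_f[t])\Big\rangle\qquad\text{and}\qquad B=\frac1L\Big\langle\sum_{n,f}Z_n^{(f)}[t]\Big\rangle .$$

As in the first bound of [5, Theorem 1], utility is evaluated in each slot and then averaged. For example, $U(x)=\min\{x,\lambda\}$ measures the throughput of a source that generates $\lambda$ units per slot and loses whatever is not admitted.

For a family of networks, $B^*(\epsilon)$ is the supremum over the family of the infimum of $B$ over policies with gap at most $\epsilon$. Constants in asymptotic notation are absolute unless stated otherwise.

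## III. Scheduling Algorithms

### A. From Schedules to Physical Queues

The first lemma plays the role of [5, Lemma 1].

**Lemma 1.** Let $(x_f,\mu_l^{(f)},\hat{\mathbf c})$ be feasible for (2). Given schedules $\boldsymbol\sigma[t]$, define

$$\omega_l=\sup_{t_1<t_2}\Big|\sum_{\tau=t_1}^{t_2-1}(\sigma_l[\tau]-\hat c_l)\Big|.$$

Let $\beta_l^{(f)}=\mu_l^{(f)}/\hat c_l$, with $0/0=0$. The policy $x_f[t]=x_f$, $\mu_l^{(f)}[t]=\beta_l^{(f)}\sigma_l[t]$ has total backlog at most $L+2\sum_l\omega_l$ in every slot.

*Proof:* Let $\mathrm{in}[t]$ and $\mathrm{out}[t]$ be the arrival and service terms in (1). Induction gives the first inequality below, and flow conservation in (2) gives the second:

$$Z_n^{(f)}[t]\le\max_{t_1<t}\Big\{\mathrm{out}[t_1]+\sum_{\tau=t_1}^{t-1}(\mathrm{in}[\tau]-\mathrm{out}[\tau])\Big\}\le\sum_{l\in\mathcal O(n)}\beta_l^{(f)}+\sum_{l\in\mathcal I(n)\cup\mathcal O(n)}\beta_l^{(f)}\omega_l.$$

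Sum over $n$ and $f$, and use $\sum_f\beta_l^{(f)}\le C_l\le1$. ∎

### B. The Periodic Algorithm

> **Algorithm 1.** The input is a frame of $K$ schedules with average $\hat{\mathbf c}$. Solve (2) with $\mathbf c$ fixed to $\hat{\mathbf c}$. Repeat the frame forever, with the admissions and rates of Lemma 1.

**Lemma 2.** The total utility loss per slot of Algorithm 1 is nonnegative. It is at most $\sum_l(c_l^*-\hat c_l)^+$ for Lipschitz utilities, and it equals $\sum_lw_l\log(c_l^*/\hat c_l)$ for proportionally fair utilities. For any vector $\mathbf c$,

$$\omega_l\le4\max_{j\le K}\Big|\sum_{\tau<j}(\sigma_l[\tau]-c_l)\Big|.\tag{3}$$

*Proof:* The loss is nonnegative because $\hat{\mathbf c}\in\Gamma$. In the Lipschitz case, decompose an optimal flow into source-destination paths. Link $l$ can be made feasible by removing at most $(c_l^*-\hat c_l)^+$ units of path flow. The proportionally fair case is immediate.

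For (3), call the partial sums on the right $S_j$. The partial sums centered at $\hat c_l$ are periodic and equal $S_j-(j/K)S_K$ within a frame. Every interval sum is a difference of two of them. ∎

**Theorem 1.** Under Assumption 1, for $0<\epsilon\le1/2$, gap at most $\epsilon$ is achievable with:

1. $B=O\big(\min\{1/\epsilon,\sqrt{L\log(L/\epsilon)}\}\big)$ for Lipschitz utilities and any $H$;
2. $B=O(\sqrt{\Delta/\epsilon}+\Delta)$ for proportionally fair utilities and $\Delta\ge1$;
3. $B=O(\log(1/\epsilon))$ if $H$ is bipartite or $\Delta\le2$.

Moreover, zero gap is achievable with $B\le4L+5$ in every network, and with $B\le3$ if $\Delta\le1$.

*Proof:* See Appendix A. ∎

## IV. Lower Bounds for All Policies

### A. Basic Facts

**Fact 1** (Assignment testers, [12, Section 9]). There are constants $c_0,\gamma>0$ with the following property. Take a satisfiable Boolean circuit of size $S\ge2$, counting its inputs. Then there is a nonempty list of at most $S^{c_0}$ constraints, each on at most $c_0$ Boolean variables drawn from the inputs and from auxiliary variables, such that:

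1. every accepted input extends to an assignment satisfying all constraints;
2. if an assignment violates a fraction $\nu$ of the constraints, its input part is within relative Hamming distance $\nu/\gamma$ of an accepted input.

**Fact 2** (Expanders; see [12], [13]). On any number of vertices there is a multigraph, with degree bounded by an absolute constant, in which every set $A$ of at most half the vertices has at least $|A|$ edges leaving it.

Let $m=2^k$, and call the elements $s$ of the field $\mathbb F_m$ *seeds*. Put $\mathbf v(s)=(1,s,s^3)\in\mathbb F_2^{2k+1}$. For independent uniform vectors $\mathbf r_1,\dots,\mathbf r_n\in\mathbb F_2^{2k+1}$, define

$$o_i(s)=\mathbf r_i\cdot\mathbf v(s)\in\{0,1\},\qquad h_i(s)=1-2o_i(s),\qquad\bar h_i=\frac1m\sum_sh_i(s).$$

Write $\mathbf h_i=(h_i(s))_s\in\{\pm1\}^m$. This is the standard BCH construction [20].

**Fact 3.** Each $o_i$ is a polynomial of degree at most two in the bits of $s$. The vectors $\mathbf h_i$ and $-\mathbf h_i$ have the same law. Also $\mathbb E|\bar h_i|\le1/\sqrt m$, and $\mathbb E|\mathbf h_i^{\mathsf T}\mathbf y|\ge\|\mathbf y\|_2/\sqrt3$ for all $\mathbf y\in\mathbb R^m$.

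*Proof:* Squaring is linear over $\mathbb F_2$, so $s^3$ is quadratic. Flipping the first bit of $\mathbf r_i$ negates $\mathbf h_i$.

Any four distinct vectors $\mathbf v(s)$ are linearly independent. Indeed, a dependency must involve all four and have $s_4=s_1+s_2+s_3$. But then $\sum_js_j^3=(s_1+s_2)(s_2+s_3)(s_1+s_3)\ne0$. So the entries of $\mathbf h_i$ are 4-wise independent uniform signs.

Hence $X=\mathbf h_i^{\mathsf T}\mathbf y$ has $\mathbb EX^2=\|\mathbf y\|_2^2$ and $\mathbb EX^4\le3\|\mathbf y\|_2^4$. The two bounds follow from $\mathbb E|X|\le(\mathbb EX^2)^{1/2}$ and $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$. ∎

**Lemma 3.** Let $\mathbf y_i(\theta)\in\mathbb R^m$ and $P(\theta)\in\mathbb R$ be bounded deterministic functions of an index $\theta$. Then

$$\mathbb E\sup_\theta\Big\{\sum_{i=1}^n\Big(\frac{\|\mathbf y_i(\theta)\|_2}{\sqrt3}-|\mathbf h_i^{\mathsf T}\mathbf y_i(\theta)|\Big)-2P(\theta)\Big\}\le2\,\mathbb E\sup_\theta\Big\{\sum_{i=1}^n\mathbf h_i^{\mathsf T}\mathbf y_i(\theta)-P(\theta)\Big\}.$$

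*Proof:* This is symmetrization and contraction [21]. By Fact 3, bound $\|\mathbf y_i\|_2/\sqrt3$ by $\mathbb E|\tilde{\mathbf h}_i^{\mathsf T}\mathbf y_i|$, where $\tilde{\mathbf h}_i$ is an independent copy of $\mathbf h_i$. Move this expectation outside the supremum, and exchange the two copies according to independent uniform signs $\xi_i$. This bounds the left side by

$$2\,\mathbb E\sup_\theta\Big\{\sum_i\xi_i|\mathbf h_i^{\mathsf T}\mathbf y_i(\theta)|-P(\theta)\Big\}.$$

For any bounded functions $A$ and $g$, and a uniform sign $\xi$,

$$2\,\mathbb E\sup_\theta(A+\xi|g|)\le\sup_{\theta,\theta'}\{A(\theta)+A(\theta')+|g(\theta)-g(\theta')|\}=2\,\mathbb E\sup_\theta(A+\xi g).$$

So the absolute values can be removed one at a time. Finally, $\xi_i\mathbf h_i$ has the law of $\mathbf h_i$. ∎

### B. Preliminaries

All hard networks are single-hop and have the following form.

**Definition 1.** A *saturated network* consists of a conflict graph $H$, a family $\mathcal K$ of cliques, and a vector $\boldsymbol\lambda$. Each link $l$ lies in $\kappa_l\in\{1,2,3\}$ cliques of $\mathcal K$. The *defect* of a schedule is

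$$D(\boldsymbol\sigma)=|\mathcal K|-\boldsymbol\kappa^{\mathsf T}\boldsymbol\sigma,$$

which counts the cliques with no active link. A schedule is *perfect* if its defect is zero. The vector $\boldsymbol\lambda$ must be a convex combination of perfect schedules.

A saturated network is given one of two sets of utilities:

$$\text{(T)}\quad U_l(x)=\min\{x,\lambda_l\},\qquad\qquad\text{(P)}\quad U_l(x)=\tfrac13\kappa_l\lambda_l\log x.$$

Case (T) is Lipschitz and case (P) is proportionally fair. Let $\mathbf Z[t]$ be the vector of link queues, and define the residual $\mathbf e[t]$ by

$$\mathbf Z[t+1]=\mathbf Z[t]+\boldsymbol\lambda-\boldsymbol\sigma[t]+\mathbf e[t].\tag{4}$$

**Lemma 4.** In a saturated network, every policy with finite backlog and gap at most $\epsilon\in[0,1]$ satisfies

$$\langle D(\boldsymbol\sigma[t])\rangle\le3\epsilon L,\qquad\langle\|\mathbf e[t]\|_1\rangle\le\eta L,$$

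where $\eta=4\epsilon$ in case (T) and $\eta=7\sqrt\epsilon$ in case (P).

*Proof:* Let $g=\sum_l(U_l(\lambda_l)-U_l(x_l))$. In case (T), put $\phi_l=(x_l-\lambda_l)^+$. In case (P), put $\phi_l=x_l-\lambda_l-\lambda_l\log(x_l/\lambda_l)$, with $\phi_l=x_l$ if $\lambda_l=0$. In the latter case, $\log z\le2(\sqrt z-1)$ gives $\phi_l\ge(\sqrt{x_l}-\sqrt{\lambda_l})^2$. In both cases $\boldsymbol\phi\ge\mathbf 0$ and

$$3g\ge\boldsymbol\kappa^{\mathsf T}(\boldsymbol\lambda-\mathbf x)+\|\boldsymbol\phi\|_1.\tag{5}$$

Feasible rates satisfy $\boldsymbol\kappa^{\mathsf T}\mathbf x\le|\mathcal K|=\boldsymbol\kappa^{\mathsf T}\boldsymbol\lambda$. Hence $\boldsymbol\lambda$ is optimal, and the policy has $\langle g\rangle\le\epsilon L$.

Let $\mathbf u[t]\ge\mathbf 0$ be the unused service, so that $\mathbf Z[t+1]-\mathbf Z[t]=\mathbf x[t]-\boldsymbol\sigma[t]+\mathbf u[t]$. Then $\mathbf e=\mathbf x-\boldsymbol\lambda+\mathbf u$, and

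$$\boldsymbol\kappa^{\mathsf T}(\boldsymbol\lambda-\mathbf x[t])=D(\boldsymbol\sigma[t])+\boldsymbol\kappa^{\mathsf T}\mathbf u[t]-\boldsymbol\kappa^{\mathsf T}(\mathbf Z[t+1]-\mathbf Z[t]).\tag{6}$$

A queue falls by at most one per slot. So if $\mathbb EZ_l[t]\ge\delta t$ with $0<\delta\le1$, its average over the first $2t$ slots is at least $\delta^2t/8$. Finite backlog therefore implies $\mathbb EZ_l[t]=o(t)$. Averaging (5) and (6) now gives

$$\big\langle D(\boldsymbol\sigma)+\|\mathbf u\|_1+\|\boldsymbol\phi\|_1\big\rangle\le3\epsilon L.$$

In case (T), $\|\mathbf x-\boldsymbol\lambda\|_1=g+\|\boldsymbol\phi\|_1$, which gives $\eta=4\epsilon$. In case (P), $|x_l-\lambda_l|\le\phi_l+2\sqrt{\phi_l}$. Jensen's inequality then gives $\langle\|\mathbf e\|_1\rangle\le(3\epsilon+2\sqrt{3\epsilon})L\le7\sqrt\epsilon L$. ∎

**Definition 2.** A saturated network is *$(a,J,T)$-rigid* if any $T$ schedules satisfy

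$$\Big\|\sum_{\tau=1}^T(\boldsymbol\sigma_\tau-\boldsymbol\lambda)\Big\|_1\ge aL\sqrt T-J\sum_{\tau=1}^TD(\boldsymbol\sigma_\tau).$$

**Lemma 5.** In an $(a,J,T)$-rigid network, every policy with gap at most $\epsilon\in[0,1]$ has

$$2B\ge a\sqrt T-T(3J\epsilon+\eta).$$

*Proof:* Assume $B<\infty$. By (4),

$$\sum_{\tau=t}^{t+T-1}(\boldsymbol\sigma[\tau]-\boldsymbol\lambda)=\mathbf Z[t]-\mathbf Z[t+T]+\sum_{\tau=t}^{t+T-1}\mathbf e[\tau].$$

Take $\ell_1$ norms, apply rigidity, average over $t$, and use Lemma 4. ∎

Rigid networks are built from Boolean constraints. A *formula* is a graph with degrees between one and three. Each edge carries a Boolean variable. Each vertex imposes one of three constraints on its incident edges:

- EQUAL: all are equal;
- DIFFER: there are two, and they differ;
- ONE: there are three, and exactly one equals 1.

**Lemma 6.**

1. Every Boolean relation is the set of values taken by the dangling edges of some formula over its satisfying assignments. The formula can be drawn in a square box of the grid $\mathbb Z^2$, with the dangling edges leaving through prescribed sides in a prescribed order. For finitely many relations, the box size and exit positions can be made common.
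2. A formula with $M$ vertices yields a conflict graph with $\Theta(M)$ links and $\Delta\le3$, and a clique family with all $\kappa_l\in\{1,2,3\}$. Each variable is represented by its own link, and each clique is assigned to one formula vertex. Every satisfying assignment extends to a perfect schedule. In any schedule, the constraint at a vertex holds if all cliques assigned to it contain an active link.
3. If the formula is a subgraph of the grid $\mathbb Z^2$, the network in part 2 can be taken hexagonal.

*Proof:* See Appendix B. ∎

### C. Conflict Graphs of Degree Three

**Theorem 2.** There are constants $\epsilon_0,\delta>0$ such that, for every sufficiently large $T$, some saturated network with $\Delta\le3$ and $L=\Theta(T)$ has the following property. For all $\epsilon\in[0,\epsilon_0]$, every policy with gap at most $\epsilon$ has

$$B\ge\delta\min\{1/\epsilon,\sqrt L\}\ \text{ in case (T)},\qquad B\ge\delta\min\{1/\sqrt\epsilon,\sqrt L\}\ \text{ in case (P)}.$$

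*Proof:* Choose $m=2^k$ with $1600T\le m<3200T$, and let $n=1024m$.

*Step 1: codewords whose errors do not cancel.* Apply Lemma 3 with $P=0$ and all $\mathbf y_i$ equal to one vector $\mathbf y$ in the Euclidean unit ball. The supremum on the left is nonnegative. Its mean is at most $2\mathbb E\|\sum_i\mathbf h_i\|_2\le2\sqrt{nm}=n/16$, so it is at most $n/4$ with probability at least $3/4$. In that event,

$$\sum_i|\mathbf h_i^{\mathsf T}\mathbf y|\ge0.3\,n\|\mathbf y\|_2,\quad\forall\mathbf y\in\mathbb R^m.$$

By Fact 3, $\sum_i|\bar h_i|\le4n/\sqrt m$ also holds with probability at least $3/4$.

Given seeds $s_1,\dots,s_{T'}$ with $T'\le T$, let $\mathbf y$ count their multiplicities. Its entries are nonnegative integers, so $\|\mathbf y\|_2\ge\sqrt{T'}$. On the two events above,

$$\sum_{i=1}^n\Big|\sum_{\tau=1}^{T'}(h_i(s_\tau)-\bar h_i)\Big|\ge0.3\,n\sqrt{T'}-\frac{4nT'}{\sqrt m}\ge\frac{n\sqrt{T'}}5.\tag{7}$$

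*Step 2: a small table.* Fix a constant integer $q\ge\max\{5,4c_0\}$, and let $d=\lceil(2k+1)/q\rceil$. Pad $\mathbf v(s)$ with zeros, and each $\mathbf r_i$ with random bits, to length $qd$. Split them into $q$ pieces $\mathbf v_j(s),\mathbf r_{ij}\in\mathbb F_2^d$. Define the table

$$X(s)=\big(\mathbf z\cdot\mathbf v_j(s)\big)_{1\le j\le q,\ \mathbf z\in\mathbb F_2^d}.$$

Then $o_i(s)$ is the parity of the $q$ table entries indexed by $(j,\mathbf r_{ij})$.

The number of indices $i$ using a given entry is binomial with mean $n2^{-d}$. By Chebyshev's inequality, all entries are used at most $2n2^{-d}$ times, except with probability $q4^d/n=o(1)$. Fix vectors $\mathbf r_i$ for which this and (7) both hold.

*Step 3: local constraints.* A circuit of size $m^{2/q}k^{O(1)}$ decides whether a table has the form $X(s)$. It reads a candidate $\mathbf v$ from the entries indexed by unit vectors, checks its form, and recomputes the table. For large $T$, Fact 1 gives at most $n$ constraints for this circuit. Repeat the whole list until its length is between $n$ and $2n$. Add $n$ output variables, and constrain the $i$th to be the parity of its $q$ table entries.

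Suppose an assignment violates $N$ constraints. By Fact 1, its table differs from some $X(s)$ in at most $q2^dN/(\gamma n)$ entries. By Step 2, its outputs differ from $(o_i(s))_i$ in at most $(1+2q/\gamma)N$ positions.

*Step 4: bounded degree.* Following [13], replace each variable by one copy per occurrence, and join the copies by equality constraints along an expander from Fact 2. Output variables have a single copy. The number of copies that disagree with their majority is at most the number of violated equalities. Hence the majority values violate no more constraints in the old system than the copies violate in the new one.

The new system has $O(n)$ constraints of bounded arity, and each variable occurs a bounded number of times. Replace each constraint by a formula from Lemma 6(1), and each variable by a bounded tree of EQUAL vertices. Represent each variable by one edge at its tree. Each violated formula vertex accounts for $O(1)$ violated constraints.

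Lemma 6(2) now gives a conflict graph with $\Delta\le3$, $L=\Theta(n)$, and $n$ output links. For an absolute constant $J$, it has two properties:

- Each seed $s$ has a perfect schedule whose output links show $(o_i(s))_i$.
- In any schedule $\boldsymbol\sigma$, the output links differ from $(o_i(s))_i$, for some seed $s$, in at most $JD(\boldsymbol\sigma)$ positions.

*Step 5: rigidity.* Let $\boldsymbol\lambda$ be the average of these $m$ perfect schedules. At the $i$th output link $l$, we have $o_i(s)-\lambda_l=-(h_i(s)-\bar h_i)/2$. By (7), the network is $(a,J,T')$-rigid for every $T'\le T$, where $a>0$ is a constant with $aL\le n/10$.

Let $\zeta=3J\epsilon+\eta$, and choose $\epsilon_0$ so that $\zeta\le a/2$. Apply Lemma 5 with $T'=\min\{T,\lfloor(a/(2\zeta))^2\rfloor\}$, or $T'=T$ if $\zeta=0$. It gives $B\ge a\sqrt{T'}/4$, which proves both bounds. ∎

### D. Hexagonal Cellular Networks

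Expanders cannot be drawn in the plane. A policy can cut a planar network into pieces at small cost and use a different seed in each piece. The next lemma bounds what it gains by doing so.

Let $k$ be even, $R=2^{k/2}$, and $n=m=R^2$. Identify the indices $i$ with the sites of an $R\times R$ grid. A *seed field* $\mathbf s$ assigns a seed $s(i)$ to each site. Let $\partial(\mathbf s)$ count the pairs of adjacent sites with different seeds.

**Lemma 7.** $\displaystyle\mathbb E\max_{\mathbf s}\Big\{\sum_ih_i(s(i))-5k^{3/2}\partial(\mathbf s)\Big\}\le4R\sqrt k.$

*Proof:* See Appendix C. ∎

**Theorem 3.** There is a constant $\delta>0$ such that, for every sufficiently large $T$, some saturated hexagonal network with $\Delta\le3$ and $L=\Theta(T\log^3T)$ has the following property. A policy has $B\ge\delta\sqrt T$ whenever its gap is at most $\delta/(\sqrt T\log^{7/2}T)$ in case (T), or at most $\delta/T$ in case (P).

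*Proof:* Choose the smallest positive even $k$ with $R^2=2^k\ge900kT$. Then $k=\Theta(\log T)$ and $R^2=\Theta(kT)$.

*Step 1: errors of seed fields.* Apply Lemma 3 with $\theta=(\mathbf s_1,\dots,\mathbf s_T)$. Let $\mathbf y_i$ count the seeds used at site $i$, so that $\|\mathbf y_i\|_2\ge\sqrt T$. Let $P=5k^{3/2}\sum_\tau\partial(\mathbf s_\tau)$.

The supremum on the right of Lemma 3 separates over $\tau$. By Lemma 7, that side is at most $8TR\sqrt k$. Also $T\sum_i\mathbb E|\bar h_i|\le TR$. The sum of these two bounds is at most $9TR\sqrt k\le0.3R^2\sqrt T$. Since $1/\sqrt3-0.3>1/4$, some choice of the vectors $\mathbf r_i$ satisfies

$$\sum_i\Big|\sum_{\tau=1}^T\big(h_i(s_\tau(i))-\bar h_i\big)\Big|\ge\frac{R^2\sqrt T}4-10k^{3/2}\sum_{\tau=1}^T\partial(\mathbf s_\tau)\tag{8}$$

for all seed fields $\mathbf s_1,\dots,\mathbf s_T$. Fix this choice.

*Step 2: the layout.* Take an $Rk\times Rk$ array of tiles, divided into $k\times k$ *blocks*, one per site. Each tile passes one bit unchanged from west to east and another from north to south, including across block boundaries. The diagonal tiles of a block require their two bits to be equal. Thus row $j$ and column $j$ of a block carry a common bit $s_j$. These $k$ bits form the seed of the block.

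A path snakes through the $k^2$ tiles of block $i$, row by row, and carries two more bits. The first is an accumulator. It starts at the constant term of the quadratic polynomial $o_i$, and tile $(j,j')$ adds the appropriate multiple of $s_js_{j'}$. The second is an output bit. It is constant along the path and must equal the final accumulator. So each of the $k^2-1$ interfaces on the path has an output variable equal to $o_i(s)$.

The number of distinct tile relations is bounded independently of $k$. Realize them by Lemma 6(1), and close the outer wires with EQUAL vertices of degree one. Lemma 6(3) gives a hexagonal network with $L=\Theta(k^2R^2)$. Each seed, used in all blocks, gives a perfect schedule. Let $\boldsymbol\lambda$ be the average of these schedules.

*Step 3: rigidity.* Given a schedule $\boldsymbol\sigma$, call a block *broken* if a clique assigned to one of its formula vertices has no active link. At most $D(\boldsymbol\sigma)$ blocks are broken. Every other block $i$ has a seed $s(i)$, and all its output links show $o_i(s(i))$.

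Adjacent unbroken blocks share all their rows or all their columns, so their seeds agree. Give broken blocks the seed 0. The resulting field has $\partial(\mathbf s)\le4D(\boldsymbol\sigma)$. Summing over output links and using (8),

$$\Big\|\sum_\tau(\boldsymbol\sigma_\tau-\boldsymbol\lambda)\Big\|_1\ge(k^2-1)\Big(\frac{R^2\sqrt T}8-(20k^{3/2}+1)\sum_\tau D(\boldsymbol\sigma_\tau)\Big).$$

The network is therefore $(a,21k^{7/2},T)$-rigid for a constant $a>0$. For small $\delta$ and large $T$, either hypothesis on the gap makes the subtracted term in Lemma 5 at most $a\sqrt T/2$. ∎

### E. Line Networks

**Lemma 8.** Let $\mathcal P$ be a set of at most $T=2^k$ points in $[0,1]^2$, and let $g$ be integrable. If

$$F(p,q)=g(q)+Tpq-|\mathcal P\cap([0,p]\times[0,q])|$$

is nonnegative on $[0,1)^2$, then $\int F\ge k/640$.

*Proof:* See Appendix D. ∎

**Theorem 4.** For $T=2^k$, there is a saturated network whose conflict graph is a path on $2T$ links with the following property. In both cases (T) and (P), every policy with gap at most $1/(1600T^4)$ has $B\ge k/2560-1$.

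*Proof:* Order the links along the path as $l_1',l_1,l_2',l_2,\dots,l_T',l_T$, and take the cliques $\{l_j',l_j\}$. In a perfect schedule, if $l_j$ is active then so is $l_{j+1}$. Each perfect schedule thus has a threshold $\theta\in\{1,\dots,T+1\}$, with $l_j$ active exactly when $j\ge\theta$. Let $\boldsymbol\lambda$ average the thresholds $1,\dots,T$, so that $\lambda_{l_j}=j/T$.

Call the window of slots $t,\dots,t+T-1$ *clean* if $D(\boldsymbol\sigma)+\|\mathbf e\|_1$ sums to less than 1 over it. Put $\epsilon=1/(1600T^4)$. By Lemma 4, the long-run expected fraction of windows that are not clean is at most $T\cdot10\sqrt\epsilon\cdot2T=1/2$.

In a clean window all schedules are perfect. Let their thresholds be $\theta_1,\dots,\theta_T$, and put $\mathcal P=\{(i/T,\theta_i/T):\theta_i\le T\}$. For $(p,q)\in[0,1)^2$, let $\tau=\lfloor Tp\rfloor$ and $j=\lfloor Tq\rfloor$. Define $F$ as in Lemma 8 with $g(q)=Z_{l_j}[t]+1$, where $Z_{l_0}\equiv0$. Since $0\le Tpq-\tau j/T\le2$, equation (4) gives

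$$0\le Z_{l_j}[t+\tau]\le F(p,q)\le Z_{l_j}[t+\tau]+4.$$

By Lemma 8, the average backlog per link in a clean window is at least $(k/640-4)/2$. Averaging over windows proves the theorem. ∎

### F. The Optimal Tradeoff

**Corollary 1.** As $\epsilon\to0$, $B^*(\epsilon)$ has the orders in the table of Section I. Constants in the last row may depend on $\Delta$.

*Proof:* The upper bounds are in Theorem 1, noting that hexagonal networks have $\Delta\le6$. For the lower bounds, choose $T$ as follows, with suitable constant factors.

- In Theorem 2, take $T=\Theta(\epsilon^{-2})$.
- In Theorem 3, take $T=\Theta(\epsilon^{-2}\log^{-7}(1/\epsilon))$ in case (T) and $T=\Theta(1/\epsilon)$ in case (P).
- In Theorem 4, take $T=\Theta(\epsilon^{-1/4})$. A path belongs to all three families in the second row. ∎

**Corollary 2.**

1. In both utility classes, there are arbitrarily large networks in which zero gap requires backlog $\Omega(\sqrt L)$ with $\Delta\le3$, $\Omega(\sqrt L/\log^{3/2}L)$ on the hexagonal grid, and $\Omega(\log L)$ on a path.
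2. For every $\rho<1$ close enough to 1, there is a single-hop network with $\Delta\le3$ and constant arrivals in $\rho\Gamma$ such that every scheduler has backlog $\Omega(1/(1-\rho))$.
3. For small $\epsilon$, there is a network with $\Delta\le3$, two-hop routes, unequal link capacities and utilities $w_f\log x$, $w_f\in[0,1]$, in which gap $\epsilon$ requires backlog $\Omega(1/\epsilon)$.

*Proof:* Part 1 is Theorems 2–4 at zero gap. For part 2, admitting $\rho\boldsymbol\lambda$ in every slot has gap at most $1-\rho$ in case (T) of Theorem 2.

For part 3, place a conflict-free access link of capacity $\lambda_l$ before each link $l$ of Theorem 2. Give the resulting session the utility $\lambda_l\log x$. The optimal rates are $\boldsymbol\lambda$, and $\lambda_l\log(\lambda_l/x)\ge\lambda_l-x$. The access link delivers at most $\lambda_l$ per slot. Under finite backlog, its cumulative output differs from its cumulative input by $o(t)$ in mean. So the access outputs form an admission sequence with gap at most $2\epsilon$ for case (T), and Theorem 2 applies. ∎

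## V. Conclusion

This paper shows that interference alone creates a utility-delay tradeoff in static networks. With three conflicts per link, no algorithm improves the order $[O(1/V),O(V)]$ for Lipschitz utilities uniformly in the network size. The same holds up to logarithmic factors on subsets of the hexagonal cellular grid, while bipartite conflict graphs have a logarithmic tradeoff.

Two gaps remain. One is the factor $\log^{7/2}(1/\epsilon)$ for hexagonal networks. The other is the worst-case backlog at exactly zero gap, which this paper places between $\Omega(\sqrt L)$ and $O(L)$.

## Appendix A: Proof of Theorem 1

*Sampled frames.* Draw $K$ independent schedules with mean $\mathbf c^*$. Then $\mathbb E|\hat c_l-c_l^*|\le1/(2\sqrt K)$. Doob's inequality and (3) give $\mathbb E\omega_l\le4\sqrt K$. By Markov's inequality, some frame has both its utility loss and $\sum_l\omega_l$ at most three times their means. Taking $K=\lceil9/(4\epsilon^2)\rceil$ gives the bound $O(1/\epsilon)$ in part 1.

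For part 2, append the $\Delta+1$ classes of a proper coloring of $H$ to the sampled frame. Then $\hat c_l=(Y_l+1)/(K+\Delta+1)$, where $Y_l$ is binomial with parameters $K$ and $c_l^*$. For $c_l^*>0$ we have $\mathbb E[1/(Y_l+1)]\le1/((K+1)c_l^*)$. Jensen's inequality gives

$$\mathbb E\log\frac{c_l^*}{\hat c_l}\le\log\frac{K+\Delta+1}{K+1}\le\frac\Delta K.$$

Also $\mathbb E\omega_l\le4(\sqrt K+\Delta+1)$. Take $K=\lceil3\Delta/\epsilon\rceil$ and apply Markov's inequality as before.

*Bounds in terms of $L$.* By Carathéodory's theorem, $\mathbf c^*=\sum_ip_i\boldsymbol\sigma^i$ with at most $L+1$ positive weights. Let $\theta_i$ be independent and uniform on $[0,1)$. Give schedule $i$ the marks $(j-\theta_i)/p_i$ for $j\ge1$, and use the schedules in increasing order of marks. The marks are almost surely distinct. After the slot with mark $z$, the cumulative service error is

$$\sum_i\big(\lfloor p_iz+\theta_i\rfloor-p_iz\big)(\boldsymbol\sigma^i-\mathbf c^*).\tag{9}$$

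Each coordinate has magnitude at most $L+1$. Lemma 1 with $\hat{\mathbf c}=\mathbf c^*$ gives zero gap and $B\le4L+5$.

Now use the first $K=\lceil(L+1)/\epsilon\rceil$ slots as a frame, so that $|\hat c_l-c_l^*|\le\epsilon$. At the $j$th mark of schedule $i$, condition on $\theta_i$. In each coordinate, the other terms of (9) are independent, centered and bounded by 1. Apply Hoeffding's inequality and a union bound over $l$, $i$ and $j\le K$. For some choice of the $\theta_i$, all errors in the frame are $O(\sqrt{L\log(LK)})$. With (3), this completes part 1.

*Part 3.* Let $K$ be the least power of two with $K\ge6/\epsilon$. Since $H$ is 3-colorable, the vector with entries $c_l=(1-3/K)c_l^*+1/K$ lies in $\Gamma$. Assign each link a half-open arc of length $c_l$ in $\mathbb R/\mathbb Z$, so that conflicting links have disjoint arcs, as follows.

- On a bipartite component, use $[0,c_l)$ on one side and $[1-c_l,1)$ on the other.
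- On an odd cycle of length $n$, we have $\sum_lc_l\le(n-1)/2\le n-\sum_lc_l$. So there are gaps $g_l\in[0,1-c_l-c_{l+1}]$ with $\sum_l(c_l+g_l)=(n-1)/2$. Lay out arcs and gaps consecutively. They close up because the total is an integer.

In slot $\tau<K$, activate the links whose arcs contain the point obtained by reflecting the binary digits of $\tau$ about the binary point. An aligned block of $2^j$ slots produces $2^j$ equally spaced points, so its service count is within 1 of $2^jc_l$. Every prefix is a union of at most $\log_2K$ such blocks. Hence $\omega_l\le4\log_2K$ and $\hat{\mathbf c}\ge(1-3/K)\mathbf c^*$. By Lemma 2, the gap is at most $6/K$ in both classes.

*The case $\Delta\le1$.* Keep isolated links active. In a conflicting pair, let one link use $\sigma_l[t]=\lfloor(t+1)c_l^*\rfloor-\lfloor tc_l^*\rfloor$ and let the other use the remaining slots. The resulting rates dominate $\mathbf c^*$, and all $\omega_l\le1$. Lemma 1 gives $B\le3$. ∎

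## Appendix B: Proof of Lemma 6

*Part 1.* Draw a circuit of AND and NOT gates for the indicator of the relation, with its inputs in the prescribed boundary order. Replace each crossing by a planar crossover circuit [22]. Realize NOT by DIFFER and fan-out by EQUAL. Force the output $z$ to be 1 by $\mathrm{ONE}(z,u,u')$ together with $u=u'$.

Realize the gate $z=x\wedge y$ by

$$\mathrm{ONE}(\neg x,z,u),\qquad\mathrm{ONE}(\neg y,z,v),\qquad\mathrm{ONE}(u,v,w),$$

where $w$ ends at an EQUAL vertex of degree one. These constraints say that $x=z+u$, $y=z+v$ and $u+v\le1$. They are solvable exactly when $z=x\wedge y$. The three ONE vertices and the EQUAL vertex for $z$ form a cycle with all terminals attached on the outside, so the gadget is planar.

The result is a plane graph of degree at most three. A subdivision of it can be drawn in a sufficiently fine square grid, with EQUAL at the subdivision points. Enlarging the boxes and extending the dangling wires gives common sizes and exit positions.

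*Part 2.* Create a link for each variable, a triangle for each ONE vertex, and a single link for each other vertex. Join each vertex to its variables by separate paths, using distinct corners of a triangle. Give all paths length two, except for one path of length three at each DIFFER vertex. Let $\mathcal K$ consist of the triangles and the path edges, each assigned to the vertex that created it.

When these cliques all contain an active link, activity alternates along each path and each triangle has exactly one active corner. Even paths copy a value and odd paths negate it, so the vertex constraint holds. The same rule extends a satisfying assignment to a perfect schedule. Each link has degree at most three and lies in one, two or three cliques.

*Part 3.* Write the triangular lattice as $\mathbb Z^2$ with neighbor differences $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$. Let $\mathbf d_1=(1,0)$, $\mathbf d_2=(-1,1)$ and $\mathbf d_3=(0,-1)$.

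Represent the formula vertex $(i,j)$ by two junctions,

$$\mathbf p=20i(\mathbf d_2-\mathbf d_1)+20j(\mathbf d_3-\mathbf d_1)\qquad\text{and}\qquad\mathbf p+20\mathbf d_1,$$

joined by a straight *inner* segment. Represent its edges to $(i+1,j)$ and $(i,j+1)$, when present, by the straight *outer* segments from $\mathbf p$ to $\mathbf p+20\mathbf d_2$ and to $\mathbf p+20\mathbf d_3$. The midpoint of an outer segment represents its variable. The segments form part of a honeycomb and meet at $120^\circ$, so their points induce no further adjacencies.

Two local changes complete the construction. Each is stated in one position and applied through lattice symmetries.

- *Triangle.* At a ONE vertex, one of the two junctions has three segments. Place it at the origin, with rays $\mathbf d_1,\mathbf d_2,\mathbf d_3$. Delete $(-1,1)$ and add $(0,1)$ and $(-1,2)$. The induced graph is now the triangle $\{(0,0),(1,0),(0,1)\}$ with one path leaving each corner.
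- *Parity.* On the ray $\mathbf d_1$, replace $(5,0)$ by $(4,1)$ and $(5,1)$. The path stays induced and its length increases by one. The new points are not adjacent to any other segment.

Use the second change to make every inner segment and every half of an outer segment even, except for one odd half at each DIFFER vertex. Assign the triangle, inner segment and adjacent half segments to their formula vertex. The argument of part 2 then applies. ∎

## Appendix C: Proof of Lemma 7

Use the Haar basis of the $R\times R$ grid. It contains the constant function 1, whose side is taken to be $R$. For each dyadic square $Q$ of side at least 2, it also contains three functions with values $\pm1$ on $Q$ and 0 elsewhere: the left-right sign, the top-bottom sign, and their product. These $n$ functions are orthogonal. A function $\psi$ of side $\ell_\psi$ has squared norm $\ell_\psi^2$.

Let $A=3\sqrt k$. For a fixed seed $z$, the signs $h_i(z)$ are independent over $i$. By Hoeffding's inequality,

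$$\Big|\sum_i\psi(i)h_i(z)\Big|\le A\ell_\psi\quad\text{for all }\psi\text{ and }z,\tag{10}$$

except with probability at most $2n^2e^{-9k/2}\le2n^{-4}$.

Suppose (10) holds. Given a field $\mathbf s$, let $\mathbf g_z$ be the indicator of the sites with seed $z$. Parseval's identity gives

$$\sum_ih_i(s(i))=\sum_z\sum_ih_i(z)g_z(i)\le A\sum_\psi\frac1{\ell_\psi}\sum_z|\psi^{\mathsf T}\mathbf g_z|.$$

The constant function contributes $AR$.

For any other $\psi$, a horizontal or vertical shift by $\ell_\psi/2$ pairs the sites of its square $Q$ so that paired sites have opposite signs. Hence $\sum_z|\psi^{\mathsf T}\mathbf g_z|$ is at most twice the number of pairs with different seeds. The straight segment joining such a pair contains two adjacent sites with different seeds. Each adjacent pair lies on at most $\ell_\psi/2$ of these segments. Therefore

$$\sum_z|\psi^{\mathsf T}\mathbf g_z|\le\ell_\psi\,\partial_Q(\mathbf s),$$

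where $\partial_Q$ counts disagreeing adjacent pairs inside $Q$. There are three types of function and $k/2$ scales, so

$$\sum_ih_i(s(i))\le3R\sqrt k+\tfrac92k^{3/2}\partial(\mathbf s).$$

When (10) fails, the maximum in the lemma is at most $n$. This event contributes at most $2n^{-3}\le1$ to the expectation. ∎

## Appendix D: Proof of Lemma 8

The proof uses the Riesz product of [17]. For a dyadic rectangle $Q$, let $\chi_Q$ be $+1$ on its lower-left and upper-right quarters, $-1$ on its other quarters, and 0 outside $Q$. Call $Q$ *empty* if its interior misses $\mathcal P$.

On an empty $Q$, the function $g(q)$ and the contribution of each point to the count depend on at most one coordinate, almost everywhere. They are therefore orthogonal to $\chi_Q$, and

$$\int F\chi_Q=T|Q|^2/16.\tag{11}$$

For $0\le i\le k+1$, let $f_i$ be the sum of $\chi_Q$ over the empty dyadic rectangles of size $2^{-i}\times2^{-(k+1-i)}$. At least $T$ of the $2T$ rectangles of this size are empty. So (11) gives $\int Ff_i\ge1/64$.

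Consider indices $i_1<\dots<i_r$ with $r\ge2$, and let $d=i_r-i_1$. On each dyadic rectangle $Q$ of size $2^{-i_r}\times2^{-(k+1-i_1)}$, the product $f_{i_1}\cdots f_{i_r}$ is either zero, or $\pm\chi_Q$ with $Q$ empty. These rectangles have area $2^{-d}/(2T)$, so (11) gives

$$\Big|\int Ff_{i_1}\cdots f_{i_r}\Big|\le2^{-d}/32.$$

Let $\alpha=1/5$. The product $\prod_i(1-\alpha f_i)$ is nonnegative, and so is $F$. Expand the product and group the higher terms by $i_1$ and $d$:

$$0\le\int F-\frac{\alpha(k+2)}{64}+\frac{k+2}{32}\sum_{d\ge1}\alpha^2(1+\alpha)^{d-1}2^{-d}=\int F-\frac{k+2}{640}.\qquad∎$$
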